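# ON THE CAUCHY TRAJECTORIES OF NON-HESSIAN KERNEL METRICS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

López and Ramírez proved that the Cauchy trajectories of a convex semidefinite program, taken in the Hessian metric of a spectral Legendre function, exist for all time and minimize the objective. We prove a converse. We consider metrics defined by a nondecreasing kernel in the eigenvalues which is homogeneous of degree $\theta\ge1$, has bounded logarithmic derivatives and, if $\theta\ge 3/2$, satisfies a decay condition. If such a metric is not Hessian, then some program of order five with a $C^\infty$ strongly convex objective has a trajectory converging to a nonoptimal point. In particular, their theorem holds for exactly one of Petz's monotone metrics. For the Bures and Wigner–Yanase metrics, a small perturbation of a least squares problem of order three suffices, and a trajectory can also reach the boundary in finite time. Finally, for kernels of degree one, linear objectives and a single trace constraint, an integral test determines which trajectories minimize.

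*Keywords:* semidefinite programming, Cauchy trajectories, Hessian metrics, monotone metrics, counterexamples

*Classification:* 90C22, 37N40, 53B21

## 1. INTRODUCTION

A convex semidefinite program can be approached by putting a Riemannian metric on the positive definite cone and following the gradient flow of the objective inside the feasible set. The resulting curves are called Cauchy trajectories. Building on Alvarez, Bolte and Brahic [1], López and Ramírez [11, Theorem 4.2] showed that these curves are global and minimizing when the metric is the Hessian of a spectral penalty or barrier function.

Example 4.5 of [11] raises the question of whether the Hessian structure is needed. There, the inverse Hessian of the matrix entropy is written as $Y\mapsto Z^{1/2}YZ^{1/2}$. This is correct when $Y$ commutes with $Z$, but the general formula is $\int_0^1Z^sYZ^{1-s}ds$. Equation (18) of [11] is therefore the gradient flow of a different metric, in which the geometric mean of two eigenvalues replaces their logarithmic mean. Both belong to the kernel metrics of Hiai and Petz [7], a class that contains Petz's monotone metrics [13].

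The closest earlier result is in [1], where Hessian metrics are characterized by the existence of Bregman-type Lyapunov functions. Thus the usual proof needs a Hessian metric, but this does not say whether the conclusion does. Bolte and Pauwels [3] constructed Hessian trajectories that have no limit, although their objective values still tend to the optimum. Ciaglia [5] integrated the flows of linear functions on density matrices for the Bures, Wigner–Yanase and Kubo–Mori metrics. The geometric mean flow also appears as a quantum replicator dynamics in Lin et al. [10].

We show that, within the class of kernels described in Section 2.3, the conclusion of [11, Theorem 4.2] forces the metric to be Hessian. Our construction starts from the classical fact, which goes back to Carathéodory [4], that a nonintegrable Pfaffian equation turns closed loops into a net displacement. We use such loops to shrink a block of the matrix, while the Lagrange multipliers supply almost all of the required force. The remainder is supplied by a flat perturbation of the objective, a device familiar from the example of Palis and de Melo [12].

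Section 2 presents the problem and the metrics. Section 3 constructs the curves used in the counterexamples. Section 4 contains the main result (Theorem 4.2) and the integral test (Theorem 4.5), and closes with examples.

## 2. PRELIMINARIES

### 2.1. Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{trace}(XY)$ and the associated norm, and $\mathcal S^n_{++}$ for the positive definite ones. A smooth function of $z>0$ is *flat* if it tends to zero with all its derivatives as $z\downarrow0$. Flat functions are extended by zero to $z\le0$.

### 2.2. Problem statement and main assumptions

We consider
$$(P)\qquad \min\{f(X):\ \mathcal AX=b,\ X\succeq0\},$$
where $f:\mathcal S^n\to\mathbb R$ is convex and $C^2$, and $\mathcal A$ is linear. We call $n$ the order of $(P)$. As in [11], we assume that the optimal set is nonempty and compact, that some feasible point is positive definite, and that $\mathcal A$ is onto. The orthogonal projection onto $\operatorname{Ker}\mathcal A$ is denoted by $\Pi$.

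### 2.3. Kernel metrics and their Cauchy trajectories

**Definition 2.1.** An *admissible kernel of degree* $\theta\ge1$ is a $C^\infty$ function $\varphi:(0,\infty)^2\to(0,\infty)$ with the following properties.

- **(K1)** It is symmetric, nondecreasing in each variable and homogeneous of degree $\theta$, and $\varphi(1,1)=1$.
- **(K2)** Every derivative of order at least one of $\psi(\rho)=\log\varphi(1,e^{-\rho})$ is bounded on $[0,\infty)$.
- **(K3)** $\varphi(1,s)=O(s^\gamma)$ as $s\downarrow0$, for some $\gamma>\theta-3/2$.

Condition (K3) follows from (K1) when $\theta<3/2$.

For $X\in\mathcal S^n_{++}$ with eigenvalues $\lambda_i$, define $J_X:\mathcal S^n\to\mathcal S^n$ in an orthonormal eigenbasis of $X$ by
$$(J_XY)_{ij}=\varphi(\lambda_i,\lambda_j)Y_{ij}.$$
The kernel metric is $(U,V)_X=\langle J_X^{-1}U,V\rangle$. It is smooth in $X$: after cutting off $\varphi$, Fourier inversion expresses $J_XY$ locally as an integral of $e^{isX}Ye^{itX}$ against a Schwartz function of $(s,t)$.

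The *Cauchy trajectory* from a feasible point $Z^0\succ0$ is the unique maximal solution $Z:[0,T_{\max})\to\mathcal S^n_{++}$ of
$$Z'\in\operatorname{Ker}\mathcal A,\qquad \Pi\big(J_Z^{-1}Z'+\nabla f(Z)\big)=0,\qquad Z(0)=Z^0. \tag{1}$$
It is *minimizing* if $T_{\max}=\infty$ and $f(Z(t))$ tends to the optimal value of $(P)$.

Let $\upsilon''(s)=s^{-\theta}$. By the divided difference formula [2, Chapter V], the Hessian metric of $\operatorname{trace}\upsilon(X)$ has the admissible kernel
$$\varphi_\theta(x,y)=\frac{x-y}{\upsilon'(x)-\upsilon'(y)}=\Big(\int_0^1(sx+(1-s)y)^{-\theta}ds\Big)^{-1}.$$
Thus $\varphi_1$ is the logarithmic mean, which gives the Kubo–Mori metric, and $\varphi_2(x,y)=xy$ comes from the logarithmic barrier. Up to constant factors, the four examples in [11, Section 2.3] all give kernels of this form. With a suitable linear term, $\upsilon$ belongs to the class considered there, so we have the following case of [11, Theorem 4.2].

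**Theorem 2.2** (López and Ramírez). If $\varphi=\varphi_\theta$, then every Cauchy trajectory of every problem $(P)$ is minimizing.

**Remark 2.3.** Petz's symmetric monotone metrics [13] have kernels $yF(x/y)$, where $F$ is positive and operator monotone, $F(1)=1$ and $F(s)=sF(1/s)$. All of these are admissible of degree one, and only (K2) needs an argument. By Löwner's theorem [2, Chapter V], $\log F(e^{-\zeta})$ is holomorphic on the strip $|\operatorname{Im}\zeta|<\pi$, with imaginary part bounded by $\pi$. Interior estimates for harmonic functions then bound its derivatives on the real axis.

## 3. FEASIBLE CURVES APPROACHING THE BOUNDARY

Throughout this section, $\varphi\ne\varphi_\theta$ is an admissible kernel of degree $\theta$, and
$$W=\operatorname{diag}(W_1,W_2)=\operatorname{diag}(3,1).$$
We may view $J_Z^{-1}Z'$ as the force needed to move along a curve $Z$. By (1), the objective has to supply only its projection onto $\operatorname{Ker}\mathcal A$. We shall find curves for which the leading term of this force has zero projection.

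### 3.1. A contracting loop

**Lemma 3.1.** There is a smooth periodic curve $V:\mathbb R\to\mathcal S^2_{++}$, with $V_{12}(\sigma)>0$ for all $\sigma$, such that
$$\langle W,J_V^{-1}(V'-2V)\rangle=0. \tag{2}$$

*Proof.* On $\{V\succ0:V_{12}>0\}$ consider the one-form $\omega=\langle W,J_V^{-1}dV\rangle$. Write
$$V=\frac{\lambda_1+\lambda_2}{2}I+\frac{\lambda_1-\lambda_2}{2}\begin{pmatrix}\cos\tau&\sin\tau\\ \sin\tau&-\cos\tau\end{pmatrix},\qquad \lambda_1>\lambda_2>0,\quad 0<\tau<\pi.$$
Use the coordinates $x=\upsilon'(\lambda_1)$, $y=\upsilon'(\lambda_2)$ and $\tau$, and put $q(x,y)=(\lambda_1-\lambda_2)/\varphi(\lambda_1,\lambda_2)$. Then
$$\omega=(2+\cos\tau)\,dx+(2-\cos\tau)\,dy-q\sin\tau\,d\tau,$$
and consequently
$$\omega\wedge d\omega=-\sin\tau\,\big[(2+\cos\tau)(1+q_y)+(2-\cos\tau)(1-q_x)\big]\,dx\wedge dy\wedge d\tau .$$
If this vanished identically, varying $\tau$ would give $q_x=1$ and $q_y=-1$. Since $q$ tends to zero at the diagonal $\lambda_1=\lambda_2$, we would get $q=x-y$, that is, $\varphi=\varphi_\theta$. Hence $\omega\wedge d\omega\neq0$ somewhere.

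Now write $V=e^\ell U$ with $\operatorname{trace}U=1$. By homogeneity,
$$\omega=g\,(d\ell+\eta),\qquad g=e^{(1-\theta)\ell}\langle W,U^{1-\theta}\rangle>0,$$
where $\eta$ is a one-form in the two-dimensional variable $U$. As $\omega\wedge d\omega=g^2\,d\ell\wedge d\eta$, the form $d\eta$ is nonzero somewhere. Stokes' theorem gives a small oriented circle with $\oint\eta=2T>0$.

Parametrize this circle as $U(\sigma)$ with period $T$, and let $\ell(\sigma)$ solve $\ell'=-\eta(U')$. Then $\omega$ vanishes along $e^{\ell}U$, and $\ell(\sigma)+2\sigma$ is periodic. The curve $V(\sigma)=e^{\ell(\sigma)+2\sigma}U(\sigma)$ satisfies (2). □

### 3.2. The loop as a Schur complement

Let $w(\sigma)$ be the largest eigenvalue of $W^{-1/2}V(\sigma)W^{-1/2}$. It is simple because $V_{12}\ne0$. Thus $wW-V$ is positive semidefinite of rank one, with a nonzero off-diagonal entry. We can therefore write
$$wW-V=\xi\xi^\top,\qquad \xi_1>0,$$
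with $w$ and $\xi$ smooth and periodic.

Let
$$\mathcal E_3=\{X\in\mathcal S^3:\ X_{22}=3X_{33},\ X_{23}=0\},$$
and let $\Pi_3$ be the orthogonal projection onto $\mathcal E_3$. Set
$$h=e^{-u},\qquad \mu(u)=\varphi(1,h^2),\qquad Y(u,\sigma)=\begin{pmatrix}1&h\,\xi(\sigma)^\top\\ h\,\xi(\sigma)&h^2w(\sigma)W\end{pmatrix}\in\mathcal E_3 .$$
The Schur complement of the first entry is $h^2V$, so $Y\succ0$. As $u\to\infty$, $Y$ tends to $E=\operatorname{diag}(1,0,0)$. Note that $\mu$ is nonincreasing and $\mu\le1$ for $u\ge0$.

We say that a function of $(u,\sigma)$ is $O_\infty(g(u))$ if the function and each of its partial derivatives, of any order, are $O(g(u))$ as $u\to\infty$, uniformly in $\sigma$.

**Lemma 3.2.** The following statements hold for large $u$.

(i) We have $Y=Q\operatorname{diag}(\alpha,h^2V_h)Q^\top$, where $Q$ is orthogonal and
$$Q=I+O_\infty(h),\qquad \alpha=1+O_\infty(h^2),\qquad V_h=V+O_\infty(h).$$

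(ii) If $x=\alpha$, or $x$ is a positive constant, then the matrix $\varphi(x,h^2V_h)^{-1}$ is $O_\infty(1/\mu)$ and is bounded below by a positive constant times $I/\mu$.

(iii) For $\partial=\partial_u$ and for $\partial=\partial_\sigma$,
$$\Pi_3J_Y^{-1}\partial Y=2h^{2-2\theta}(\partial\sigma-\partial u)\,\Pi_3\operatorname{diag}(0,V^{1-\theta})+O_\infty\big(h^{3-2\theta}+h/\mu\big). \tag{3}$$

*Proof.* (i) The matrix $Y$ is smooth in $(h,\sigma)$ across $h=0$, where it has the simple eigenvalue $1$. This eigenvalue continues smoothly as $\alpha=1+O(h^2)$, with unit eigenvector $(1,h\xi)+O(h^2)$. Gram–Schmidt completes this vector to a smooth orthogonal matrix
$$Q=I+h\begin{pmatrix}0&-\xi^\top\\ \xi&0\end{pmatrix}+O(h^2).$$
The lower block of $Q^\top YQ$ equals $h^2(wW-\xi\xi^\top)+O(h^3)$. By Taylor's formula it is $h^2V_h$, with $V_h$ smooth and $V_0=V$. All these functions are periodic in $\sigma$, and $\partial_u=-h\partial_h$. Hence the estimates survive differentiation.

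(ii) The eigenvalues of $V$ are distinct. So, for small $h$, the eigenvalues $v$ of $V_h$ and their eigenprojections are smooth in $(h,\sigma)$. The claim follows from (K2) and the identity
$$\varphi(x,h^2v)=x^\theta\exp\psi\big(2u+\log(x/v)\big).$$

(iii) Put $\Omega=Q^\top\partial Q=O_\infty(h)$ and $\Delta=\operatorname{diag}(\alpha,h^2V_h)$. Then
$$Q^\top(\partial Y)Q=\partial\Delta+\Omega\Delta-\Delta\Omega.$$
We apply $J_\Delta^{-1}$ block by block. The first entry becomes $\alpha^{-\theta}\partial\alpha=O_\infty(h^2)$. By (ii), the lower left block becomes
$$\varphi(\alpha,h^2V_h)^{-1}(\alpha I-h^2V_h)\Omega_{21}=O_\infty(h/\mu).$$
By homogeneity, the lower right block becomes
$$h^{2-2\theta}\big[J_V^{-1}(\partial V-2V\partial u)+O_\infty(h)\big].$$
Conjugating back by $Q=I+O_\infty(h)$ gives
$$J_Y^{-1}\partial Y=h^{2-2\theta}\operatorname{diag}\big(0,\ J_V^{-1}(V'\partial\sigma-2V\partial u)\big)+O_\infty\big(h^{3-2\theta}+h/\mu\big).$$
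Finally, $\Pi_3\operatorname{diag}(0,S)$ depends only on $\langle W,S\rangle$. By (2) we may replace $V'$ by $2V$ after projecting. Since $J_V^{-1}V=V^{1-\theta}$, we obtain (3). □

### 3.3. Prescribing a gradient along a curve

**Lemma 3.3.** Let $Z(z)$ and $p(z)$ be $C^\infty$ curves in $\mathcal S^n$, defined near $z=0$, with $Z'(0)\ne0$.

(i) Suppose that $p$ and all its derivatives vanish at $0$. For every $k$, there is a compactly supported $g\in C^\infty(\mathcal S^n)$, of arbitrarily small $C^k$ norm, with $\nabla g(Z(z))=p(z)$ for $z$ near $0$.

(ii) Suppose that $\langle p'(0),Z'(0)\rangle>0$. Then there is a strongly convex $f\in C^\infty(\mathcal S^n)$ with $\nabla f(Z(z))=p(z)$ for $z$ near $0$.

*Proof.* Choose local coordinates $(z,x)$ in which the curve is $\{x=0\}$. Write the linear form $\langle p(z),\cdot\rangle$ at $Z(z)$ as $p_0(z)\,dz+p_1(z)\cdot dx$. The function
$$g_0(z,x)=\int_0^zp_0(s)\,ds+p_1(z)\cdot x$$
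has gradient $p$ along the curve.

Fix a smooth compactly supported $\chi$ equal to $1$ near the origin, and put $\chi_\delta(X)=\chi((X-Z(0))/\delta)$. If a smooth function has zero Taylor polynomial of order $k$ at $Z(0)$, its product with $\chi_\delta$ has $C^k$ norm $O(\delta)$. So $g=\chi_\delta g_0$ proves (i).

For (ii), differentiating $\nabla g_0(Z(z))=p(z)$ shows that the Hessian of $g_0$ at $Z(0)$ is positive in the direction $Z'(0)$. The Hessian of $|x|^2$ there is positive semidefinite, with kernel $\mathbb RZ'(0)$. Hence $g_1=g_0+M|x|^2$ has a positive definite Hessian at $Z(0)$ for large $M$. Let $g_2$ be its second order Taylor polynomial in the variable $X$ at $Z(0)$. For small $\delta$, the function $f=g_2+\chi_\delta(g_1-g_2)$ has the required properties. □

## 4. CAUCHY TRAJECTORIES OF NON-HESSIAN METRICS

### 4.1. A problem of order three

We first show that global existence and minimization can each fail on a very simple problem. Let $f_0(X)=\frac12\|X-I\|^2$. Its minimizer over $\{X\in\mathcal E_3:X\succeq0\}$ is the positive definite matrix $\operatorname{diag}(1,6/5,2/5)$.

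**Theorem 4.1.** Let $\varphi\neq\varphi_1$ be admissible of degree one. Suppose that $\varphi(1,s)\ge cs^\beta$ on $(0,1]$ for some $c>0$ and $\beta<1/2$. Take $\{X\in\mathcal E_3:X\succeq0\}$ as the feasible set. For every $k\ge2$, each of the following occurs for some strongly convex $f\in C^\infty(\mathcal S^3)$ with $\|f-f_0\|_{C^k}$ arbitrarily small.

(i) A Cauchy trajectory reaches the nonoptimal boundary point $E/2$ in finite time.

(ii) A Cauchy trajectory is defined for all $t\ge0$ and converges to the nonoptimal point $E$.

*Proof.* For (i), let $t\uparrow0$ and set $u=-1/t$, $z=-t$. For (ii), let $t\to\infty$ and set $u=t^2$, $z=e^{-t}$. In both cases define
$$a(t)=\frac1{1+e^{-t}},\qquad \sigma(t)=u(t)+\tfrac12\log(1+e^t),\qquad Z(t)=a(t)\,Y(u(t),\sigma(t)).$$
Then $a'/a=1-a$ and $2(\sigma'-u')=a$. Since $\theta=1$,
$$J_Z^{-1}Z'=(1-a)I+J_Y^{-1}\frac{dY}{dt}.$$
By (3), the leading term of $\Pi_3J_Z^{-1}Z'$ is
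$$\Pi_3\big[(1-a)I+a(I-E)\big]=-\Pi_3\nabla f_0(aE).$$

Define the residual
$$p=-\Pi_3\big(J_Z^{-1}Z'+\nabla f_0(Z)\big).$$
We have $h\le h/\mu\le c^{-1}h^{1-2\beta}$, and each derivative of $u(t)$ and $\sigma(t)$ is bounded by a constant times a power of $u$. Therefore $p$, $Z-aE$ and each of their $t$-derivatives are $O(u^Ne^{-(1-2\beta)u})$, with $N$ depending on the order of the derivative.

In case (i) we have $d/dz=-d/dt$. In case (ii) we have $d/dz=-e^t\,d/dt$ and $u=t^2$. In both cases $p$ and $Z-aE$ are thus flat functions of $z$. Moreover, $a$ is smooth in $z$ with nonzero derivative at $z=0$.

Lemma 3.3(i) now provides $g$, small enough that $f=f_0+g$ is strongly convex, with $\nabla g(Z)=p$ near $z=0$. A final part of the curve $Z(t)$ then solves (1), after a shift of time. Its limit is $E/2$ in case (i) and $E$ in case (ii). At this limit $\nabla g=0$, so the derivative of $f$ in the feasible direction $\operatorname{diag}(0,W)$ equals $-4$. The limit is not optimal. □

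### 4.2. Characterization of the Hessian kernels

For a general kernel, the error in (3) need not be small. We handle this by adding a rotation whose force is larger than that error.

**Theorem 4.2.** Let $\varphi$ be an admissible kernel of degree $\theta$. Every Cauchy trajectory of every problem $(P)$ is minimizing if and only if $\varphi=\varphi_\theta$.

More precisely, there is a subspace $\mathcal E_5\subset\mathcal S^5$, independent of $\varphi$, with the following property. If $\varphi\ne\varphi_\theta$, then for some strongly convex $f\in C^\infty(\mathcal S^5)$, a Cauchy trajectory on $\{X\in\mathcal E_5:X\succeq0\}$ converges to a nonoptimal point as $t\uparrow T_{\max}$.

*Proof.* In view of Theorem 2.2, we assume $\varphi\ne\varphi_\theta$. We define a curve, compute the direction of its projected force, and then choose the objective and the time parameter.

*The curve.* Split $\mathbb R^5=\mathbb R^2\oplus\mathbb R\oplus\mathbb R^2$. Let $\mathcal E_5$ consist of the symmetric matrices whose four $2\times2$ corner blocks are multiples of $W$. The middle row and column are free. Put
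$$R_z=\begin{pmatrix}(\cos z)I&0&-(\sin z)I\\0&1&0\\(\sin z)I&0&(\cos z)I\end{pmatrix},\qquad \Gamma=\begin{pmatrix}0&0&W\\0&0&0\\W&0&0\end{pmatrix}.$$
Conjugation by $R_z$ preserves $\mathcal E_5$, so it commutes with the projection $\Pi$ onto $\mathcal E_5$. For small $z>0$, let $u=1/z$ and
$$D=\operatorname{diag}(W,Y(u,u)),\qquad Z(z)=R_zDR_z^\top.$$
This curve is feasible and positive definite. It differs by a flat function from
$$Z_0(z)=R_z\operatorname{diag}(W,E)R_z^\top.$$
The curve $Z_0$ is feasible for every real $z$, and $Z_0'(z)=R_z\Gamma R_z^\top$.

*The force.* Let $\iota$ be the $3\times2$ matrix formed by a zero row above the identity. In the splitting $\mathbb R^2\oplus\mathbb R^3$,
$$R_z^\top\frac{dZ}{dz}R_z=\begin{pmatrix}0&B^\top\\B&-u^2(\partial_u+\partial_\sigma)Y\end{pmatrix},\qquad B=\iota W-Y\iota=\iota W+O_\infty(h).$$
We apply $\Pi J_D^{-1}$ to this matrix. In the lower right block the leading terms of (3) cancel, leaving $u^2O_\infty(h^{3-2\theta}+h/\mu)$.

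On the $i$-th column of $B$, the operator $J_D^{-1}$ acts as $\varphi(W_i,Y)^{-1}$. Put $N_i=\varphi(W_i,h^2V_h)^{-1}$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. By Lemma 3.2(i) and (ii), the image of this column is
$$W_i\,\iota N_ie_i+O_\infty(h/\mu).$$
Since $\|W\|^2=10$, the two leading columns project to $r\,\iota W$, where
$$r=\frac1{10}\sum_{i=1}^2W_i^2(N_i)_{ii}.$$
By Lemma 3.2(ii), $r$ is comparable to $1/\mu$ and $1/r=O_\infty(\mu)$. Hence
$$\frac1r\,R_z^\top\Big(\Pi J_Z^{-1}\frac{dZ}{dz}\Big)R_z=\Gamma+u^2O_\infty\big(h+\mu h^{3-2\theta}\big). \tag{4}$$
By (K3), $\mu h^{3-2\theta}=O(h^{2\gamma+3-2\theta})$, and this exponent is positive. Since $h=e^{-1/z}$, the error in (4) is flat.

*The objective.* Define
$$p(z)=\frac{1+z}{r}\,\Pi J_Z^{-1}\frac{dZ}{dz}.$$
By (4), $p-(1+z)Z_0'$ is flat, so $Z$ and $p$ extend smoothly across $z=0$. As $\|Z_0'\|$ is constant,
$$\langle p'(0),Z'(0)\rangle=\|\Gamma\|^2>0.$$
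Lemma 3.3(ii) gives a strongly convex $f\in C^\infty(\mathcal S^5)$ with $\nabla f(Z(z))=p(z)$ on some interval $[0,z_1]$.

Let $z(t)$ solve $z'=-(1+z)/r$ with $z(0)=z_1$. Then $Z(z(t))$ solves (1). It converges to the singular matrix $Z_0(0)$ as $t$ tends to
$$T_{\max}=\int_0^{z_1}\frac{r}{1+z}\,dz\in(0,\infty]. \tag{5}$$
The derivative of $f(Z_0(z))$ at $z=0$ is $\|\Gamma\|^2>0$. Since $Z_0(z)$ is also feasible for $z<0$, the limit is not optimal. □

In degree one, the conclusion is not restored by assuming global existence.

**Corollary 4.3.** Let $\varphi\ne\varphi_1$ be admissible of degree one. Then some problem $(P)$ of order three or five, with a $C^\infty$ strongly convex objective, has a Cauchy trajectory that is defined for all $t\ge0$ and converges to a nonoptimal point. This applies to every monotone metric of Remark 2.3 other than the Kubo–Mori metric.

*Proof.* If (5) is infinite, Theorem 4.2 gives the result. Otherwise $\int^\infty dv/(v^2\mu(v))<\infty$. Since $\mu$ is nonincreasing,
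$$\frac1{u\mu(u)}\le\int_u^\infty\frac{dv}{v^2\mu(v)}.$$
Thus $\mu(u)\ge1/u$ for large $u$, and Theorem 4.1(ii) applies with $\beta=1/4$. □

**Remark 4.4.** The objectives above depend on the kernel, and we do not claim that they are analytic or that the failure persists for nearby initial points. For $\theta\ge3/2$, condition (K3) is a real restriction. It holds whenever $\varphi$ is at most a constant times $\varphi_\theta$, but it excludes, for instance, the log-Euclidean kernel $\varphi_1^2$.

### 4.3. Linear objectives under a trace constraint

Let $\theta=1$, let $f(X)=\langle C,X\rangle$, and let $\operatorname{trace}X=1$ be the only affine constraint. Then (1) becomes
$$Z'=-J_ZC+\langle C,Z\rangle Z. \tag{6}$$
Many non-Hessian kernels succeed on this problem, and we can identify them exactly. The proof uses monotone partial traces, as in the analysis of the Toda flow [6].

**Theorem 4.5.** Let $\varphi$ be admissible of degree one. All solutions of (6) with $Z^0\succ0$ and $\operatorname{trace}Z^0=1$ are global. Put $\mathcal I=\int_0^1\varphi(1,s)\,ds/s$.

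(i) If $\mathcal I=\infty$, every such trajectory is minimizing.

(ii) If $\mathcal I<\infty$, the trajectory is minimizing if and only if $Z^0$ has an eigenvector that is also an eigenvector of $C$ for the smallest eigenvalue of $C$.

*Proof.* Adding a multiple of $I$ to $C$ leaves (6) unchanged. We may thus assume that $\lambda_{\min}(C)=0$ and, discarding a trivial case, that $C\neq0$. Put
$$H(t)=\log Z(t)-\Big(\int_0^tf(Z(s))\,ds\Big)I,\qquad \kappa(\rho)=\frac{\varphi(1,e^{-\rho})}{1-e^{-\rho}}.$$
The function $\kappa$ is nonincreasing, and it is integrable at infinity exactly when $\mathcal I<\infty$.

Let $\eta_1\ge\dots\ge\eta_n$ be the eigenvalues of $H$. At each time, use an eigenbasis of $H$ that diagonalizes the compression of $C$ to each eigenspace. In this basis
$$H'_{ij}=-K_{ij}C_{ij},$$
where $K_{ij}=|\eta_i-\eta_j|\,\kappa(|\eta_i-\eta_j|)$ if $\eta_i\ne\eta_j$, and $K_{ij}=1$ otherwise. By first order perturbation theory [8, Chapter II], the basis can be ordered so that the right derivative of $\eta_i$ is $-C_{ii}$. Hence $\eta_1-\eta_n\le M(1+t)$ for some $M$. Together with $\operatorname{trace}Z=1$, this gives global existence.

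We claim that $S_k=\eta_1+\dots+\eta_k$ is convex in $t$. Let $\Phi_\nu(H)$ be $1/\nu$ times the logarithm of the $k$-th elementary symmetric function of the eigenvalues of $e^{\nu H}$. This function is smooth. It is convex, because a symmetric convex function of the eigenvalues is a convex function of the matrix [9]. Its gradient is diagonal in our basis, so
$$\frac d{dt}\Phi_\nu(H)=-\langle\nabla\Phi_\nu(H),C\rangle,\qquad \frac{d^2}{dt^2}\Phi_\nu(H)=\nabla^2\Phi_\nu(H)\big[C,(K_{ij}C_{ij})\big].$$
The form $\nabla^2\Phi_\nu(H)$ is invariant under sign changes of the basis vectors. So the space of diagonal matrices and the individual off-diagonal directions are mutually orthogonal for this form. As $K_{ii}=1$ and $K_{ij}>0$, the second derivative is nonnegative. Letting $\nu\to\infty$ proves the claim.

The right derivatives of the $S_k$ are bounded and monotone. Therefore $C_{ii}(t)\to g_i$, where $g_1\le\dots\le g_n$ and $\eta_i(t)/t\to-g_i$. Since $\eta_1=-\int_0^tf(Z)\,ds+O(1)$ and $f(Z(t))$ is nonincreasing, we have $g_1=\lim f(Z(t))$.

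On the open set of times where $\eta_k>\eta_{k+1}$, let $P_k$ be the projection onto the first $k$ eigenvectors. Differentiating $P_k$ gives
$$S_k'=-\langle P_k,C\rangle,\qquad S_k''=2\sum_{i\le k<j}\kappa(\eta_i-\eta_j)C_{ij}^2. \tag{7}$$
By convexity and the bound on $S_k'$, the integral of $S_k''$ over this set is finite. Summing over $k$, we obtain
$$\int_0^\infty\kappa\big(M(1+t)\big)\sum_{i\ne j}C_{ij}(t)^2\,dt<\infty .$$
If $\mathcal I=\infty$, the off-diagonal entries of $C$ tend to zero along a sequence of times going to infinity. The $g_i$ are then the eigenvalues of $C$, so $g_1=0$. This proves (i).

Now let $\mathcal I<\infty$ and suppose that $g_1=0$. Since $\sum g_i=\operatorname{trace}C>0$, there is $k<n$ with $g_k=0<g_{k+1}$. For large $t$ we have $\eta_k-\eta_{k+1}\ge ct$ with $c>0$. The function $y=\langle P_k,C\rangle$ is nonnegative and tends to zero, while (7) gives
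$$y'\ge-2\kappa(ct)\langle P_k,C^2\rangle\ge-2\|C\|\,\kappa(ct)\,y .$$
The coefficient is integrable at infinity, so $y(t)=0$ for large $t$. At such a time, $Z(t)$ has a unit eigenvector $v\in\operatorname{Ker}C$. The symmetric matrices having $v$ as an eigenvector form a subspace, and the vector field (6) is tangent to it. By uniqueness, $v$ is an eigenvector of $Z^0$.

Conversely, if a unit vector $v\in\operatorname{Ker}C$ is an eigenvector of $Z^0$, it remains an eigenvector of $Z(t)$. The function $\log(v^\top Z(t)v)$ is nonpositive and has derivative $f(Z(t))\ge0$. As $f(Z(t))$ is nonincreasing, it tends to zero. □

**Example 4.6.** For $\varphi(x,y)=\sqrt{xy}$, equation (6) is equation (18) of [11] with a linear objective. Here $\mathcal I=2$. If $C$ is not a multiple of $I$, its lowest eigenspace is a proper subspace, and almost every $Z^0$ has no eigenvector in it. So almost every trajectory of that equation fails to minimize. The reduction to eigenvalues made in [11] for spectral objectives is unaffected, since the gradient then commutes with $Z$.

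**Example 4.7.** The Bures kernel $(x+y)/2$ and the Wigner–Yanase kernel $(\sqrt x+\sqrt y)^2/4$ satisfy $\varphi(1,s)\ge1/4$. By Theorem 4.5, they solve every linear problem under the trace constraint. Nevertheless, both failures described in Theorem 4.1 occur for them.

**Example 4.8.** Fix $\theta\ge1$ and a nonzero smooth function $\chi$ with compact support in $(0,\infty)$. For small $\varepsilon>0$, the kernel
$$\varphi(x,y)=\varphi_\theta(x,y)\big(1+\varepsilon\chi(|\log(x/y)|)\big)$$
is admissible. Its metric is within a factor $1+O(\varepsilon)$ of the Hessian metric on the whole cone, in every order, and the two kernels agree for large eigenvalue ratios. Theorem 4.2 still gives a trajectory with a nonoptimal limit. Thus, for each of the four metrics listed in [11], arbitrarily small changes of the kernel destroy the conclusion of Theorem 2.2.
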